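# The shapes of Monge-Kantorovich depth regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monge-Kantorovich depth was introduced to obtain depth regions that follow the non-convex features of a distribution. We determine which shapes these regions can take. For every distribution on $\mathbb R^d$, two points of ranks $r,r'\le\tau$ are joined, inside the region of order $\tau$, by a curve of total curvature at most $\arcsin(r/\tau)+\arcsin(r'/\tau)\le\pi$. The bound is sharp, is free of the dimension, and also holds for empirical regions. In the plane, a compact set is a limit of depth regions if and only if each of its finite subsets lies on a tree, inside the set, in which no path turns by more than $\pi$. In every dimension, we characterize the regions and their limits by a field of rays that fills the complement. As consequences, we obtain an obstruction to the continuity of Brenier maps that does not involve the densities, and we show that the depth regions of a thin banana-shaped distribution do not shrink to its support.

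## 1. Introduction

A depth function orders the points of $\mathbb R^d$ from the center outward. Its upper level sets, the depth regions, are meant to display the shape of a distribution. For halfspace depth [24] they are convex, and the monotonicity axiom of [25] forces them to be star-shaped. Chernozhukov, Galichon, Hallin and Henry [4] gave up that axiom. Their Monge-Kantorovich (MK) regions are the images of concentric balls under the optimal transport map from a spherical reference distribution, and they showed on a banana-shaped sample that such regions can bend. This flexibility is a main reason for the use of MK regions in multiple-output quantile regression [10] and conformal prediction [23]. How far it extends was left open. Can MK regions follow a wave, a helix or a branching cloud? What is left of the discarded axiom?

Later work established consistency, regularity and topological properties of the regions [8, 9, 11, 12, 14]. Much less is known about their geometry. The closest result is due to del Barrio, González-Sanz and Hallin [9], who show under regularity conditions that a half-line leaves the region from each of its boundary points. In transport theory, it has been known since Caffarelli [3] that non-convex targets can cause discontinuities; see [20] for recent work. Chodosh, Jain, Lindsey, Panchev and Rubinstein [6] prove that, in the plane, a discontinuity occurs when a boundary arc of the target has total *signed* curvature below $-\pi$. Neither condition excludes a thin band around a sine wave, however many periods it has.

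We show that MK regions are governed by total *absolute* curvature, for which left and right turns do not cancel. Our results are as follows.

(a) For every distribution and in every dimension, any two points of a region are joined inside it by a curve that turns by at most $\pi$ in total. The bound drops to $\pi/2$ if one of them is a deepest point. Theorem 2.1 gives the sharp bound for each pair of ranks.

(b) In every dimension, the regions and their Hausdorff limits are characterized by a cyclically monotone field of rays in the complement (Theorem 3.1). A simple arc is such a limit if and only if its total curvature is at most $\pi$ (Theorem 3.2).

(c) In the plane, total curvature gives the complete answer. A compact set is a limit of regions if and only if every finite subset is spanned, inside the set, by a tree in which each path turns by at most $\pi$ (Theorem 3.3).

To our knowledge, these are the first characterizations of the shapes of MK regions. The main tool is Theorem A.1, a statement about arbitrary monotone maps. It is proved by constructing a polygon that is deflected in the direction of the vector rank whenever it touches the contour. Its turning angles then telescope.

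Sets whose complement is swept out by rays are familiar elsewhere, as the linearly accessible domains of function theory [17] and the illuminated obstacles of scattering theory [1]. The condition in (b) is a relative of these notions.

### Notation, conventions and preliminaries

Throughout, $d\ge2$. We write $\mathbb S(\tau)$ for the closed ball of radius $\tau$ about the origin, $\mathbb S=\mathbb S(1)$, and $\mathcal S^{d-1}$ for the unit sphere. The spherical uniform distribution $U_d$ has a uniform direction and an independent radius uniform on $[0,1]$. Compact sets are nonempty, and their limits are taken in the Hausdorff distance.

For a convex function $w$, $\partial w$ is the subdifferential and $J_t=(I+t\,\partial w)^{-1}$ is the resolvent, a 1-Lipschitz map. We use the following fact [22, Chapters 7 and 12].

**(G)** If convex functions $w_n:\mathbb R^d\to\mathbb R$ converge pointwise to a finite $w$, then the $\partial w_n$ are locally uniformly bounded, their graphs converge to that of $\partial w$ in the Painlevé-Kuratowski sense, and the resolvents converge.

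The *total curvature* $\kappa(\gamma)$ of a continuous curve is the supremum, over inscribed polygons with nonzero edges, of the sum of the angles between consecutive edges [21]. It is the sum of the turning angles for a polygon, and $\int|\gamma''|$ for a $C^2$ curve of unit speed. It is lower semicontinuous under pointwise convergence. Summation by parts shows that a curve in $\mathbb S(\rho)$ has length at most $\rho(2+\kappa(\gamma))$. The Arzelà-Ascoli theorem therefore gives:

**(T)** A uniformly bounded sequence of curves with $\kappa\le c$, parametrized at constant speed on $[0,1]$, has a subsequence converging uniformly to a curve with $\kappa\le c$.

### Outline of the paper

Section 2 presents the curvature bound, and Section 3 the characterizations. Section 4 treats a given distribution concentrated near a curve. Appendix A states two general results on monotone maps. Proofs are in Appendix B.

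## 2. Depth regions and their curvature

### 2.1. Regions and attainable shapes

Let $P$ be any distribution on $\mathbb R^d$. By McCann's theorem [19], there is a convex function $\psi$ on the open unit ball, unique up to a constant, with $\nabla\psi\#U_d=P$. Its conjugate $\psi^*(y)=\sup_{|u|<1}[u\cdot y-\psi(u)]$ is finite and 1-Lipschitz.

**Definition 2.1 (MK ranks and regions).** The vector quantile and vector rank are $\mathrm Q_P=\partial\psi$ and $\mathrm R_P=\partial\psi^*$. The *rank* of $y$ is $r_P(y)=\min\{|u|:u\in\mathrm R_P(y)\}$. The *region of order* $\tau\in(0,1)$ is the compact set
$$\mathbb K_P(\tau)=\mathrm Q_P(\mathbb S(\tau))=\{y:r_P(y)\le\tau\}.$$

MK depth is a decreasing function of the rank, so these are the upper level sets of its upper semicontinuous version. The deepest points are those of rank zero. In [4], $\mathrm Q_P$ is a selection from $\partial\psi$. The distinction disappears under Condition (C) of that paper, which makes $\mathrm Q_P$ a homeomorphism of the open ball onto the interior of the support. We do not assume that condition.

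**Definition 2.2 (Attainable shapes).** A compact set is *attainable* if it is a limit of regions.

The next lemma shows that this notion depends neither on the order nor on the regularity of the distributions.

**Lemma 2.1.** *For each $\tau\in(0,1)$, the regions of order $\tau$ are exactly the sets $\partial\varphi(\mathbb S)$ with $\varphi:\mathbb R^d\to\mathbb R$ convex. Each is a limit of such sets with $\varphi$ polyhedral, and also of such sets with $\varphi$ smooth and strongly convex.*

Polyhedral potentials correspond to finitely supported distributions. Smooth, strongly convex potentials give distributions that satisfy Condition (C).

### 2.2. What replaces star-convexity

We can now state our first main result.

**Theorem 2.1 (Bending inequality).** *Let $P$ be any distribution on $\mathbb R^d$ and $\tau\in(0,1)$. Any $y,y'\in\mathbb K_P(\tau)$ are joined by a curve $\gamma$ in $\mathbb K_P(\tau)$ with*
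$$\kappa(\gamma)\le\arcsin\frac{r_P(y)}{\tau}+\arcsin\frac{r_P(y')}{\tau}.\tag{2.1}$$
*Consequently, any two points of an attainable set are joined in that set by a curve of total curvature at most $\pi$.*

**Corollary 2.1.** *Every $y\in\mathbb K_P(\tau)$ is joined in $\mathbb K_P(\tau)$ to every deepest point $m$ by a curve of total curvature at most $\pi/2$ and length at most $\sqrt2\,|y-m|$. For $\sigma<\tau$, any $y,y'\in\mathbb K_P(\sigma)$ are joined in $\mathbb K_P(\tau)$ by a curve of length at most $|y-y'|/\sqrt{1-\sigma^2/\tau^2}$.*

Steepest descent of $\psi^*$ also leads to a deepest point without leaving the region. The general length bound for such curves, however, grows with the dimension [18].

**Example 2.1 (Sharpness).** Let $r,r'\in[0,\tau]$ and $0<\omega<\arcsin(r/\tau)+\arcsin(r'/\tau)$. Take unit vectors $y,y'$ at angle $\pi-\omega$, and let $P$ be the three-point distribution with potential
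$$\psi(u)=\max\{0,\ u\cdot y-r,\ u\cdot y'-r'\}.$$
Since $\arccos(r/\tau)+\arccos(r'/\tau)<\pi-\omega$, the caps $\{u\cdot y\ge r\}$ and $\{u\cdot y'\ge r'\}$ of $\mathbb S(\tau)$ are disjoint. Hence $\mathbb K_P(\tau)=[y,0]\cup[0,y']$, with $r_P(y)=r$ and $r_P(y')=r'$. Every curve from $y$ to $y'$ in this set has total curvature at least $\omega$. So (2.1) cannot be improved for any $r,r',\tau$ or $d$. ∎

**Example 2.2 (Waves).** Consider the graph of $A\cos\pi x$ over $[0,m]$, with $m\ge3$ an integer. Suppose that an attainable planar set meets the lines $x=0$ and $x=m$, and between them stays within vertical distance $\varepsilon<A$ of the graph.

A curve in the set from the first line to the second crosses $x=0,1,\dots,m$ in turn. The resulting inscribed polygon makes $m-1$ turns, each of at least $2\arctan(2(A-\varepsilon))$. By Theorem 2.1,
$$\varepsilon\ \ge\ A-\frac12\tan\frac{\pi}{2(m-1)}.$$
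The horizontal segment has error $A$. On a long wave, therefore, no MK region of any distribution does appreciably better than a straight line. ∎

**Remark 2.1 (Empirical regions and other reference distributions).** Only monotonicity of the quantile map enters the proof. Thus (2.1) holds in every finite sample for the regions defined by a convex empirical potential, whether or not the reference is discretized. It also holds for every spherical reference, such as the Gaussian, with $\tau$ read as a radius.

For a general reference, suppose that $u,u'$ are linked by a chain of $m$ overlapping closed balls in the interior of a reference region on which the potential is finite. Concatenating the curves for these balls joins any two quantiles at $u$ and $u'$ with total curvature at most $(2m-1)\pi$, whatever $P$ is. ∎

## 3. Characterization of attainable shapes

### 3.1. Arbitrary dimension

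**Definition 3.1 (Escape fields and adapted functions).** Let $K\subset\mathbb R^d$ be compact. An *escape field* for $K$ is a continuous map $\theta:\mathbb R^d\setminus K\to\mathcal S^{d-1}$ such that

* (E1) the ray $\{y+t\theta(y):t\ge0\}$ misses $K$ for every $y\notin K$;
* (E2) $\sum_{i=1}^m\theta(y_i)\cdot(y_{i+1}-y_i)\le0$ for every cycle $y_1,\dots,y_m,y_{m+1}=y_1$ outside $K$.

A convex 1-Lipschitz function $w$ on $\mathbb R^d$ is *adapted* to $K$ if

* (W1) every subgradient of $w$ at a point outside $K$ has norm one;
* (W2) $J_t(K)\subseteq K$ for all $t>0$.

**Theorem 3.1 (Shapes in any dimension).** *Let $K\subset\mathbb R^d$ be compact.*

1. *$K$ is attainable if and only if it has an escape field, and if and only if it has an adapted function.*
2. *$K$ is itself a region if and only if it has an adapted function $w$ such that $\{y\in K:\theta\in\partial w(y)\}$ is convex for each $\theta\in\mathcal S^{d-1}$. This holds whenever $K$ has an escape field in which rays with the same direction lie on the same line.*
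3. *Attainable sets are contractible.*

For instance, the field $y/|y|$ shows that every compact set that is star-shaped about the origin is a region. Since $J_t$ is 1-Lipschitz, a function adapted to $K$ is also adapted to $K+\mathbb S(\varepsilon)$. Thickening therefore preserves attainability.

### 3.2. Curves, trees and planar shapes

**Definition 3.2 ($\pi$-trees).** A *$\pi$-tree* is the image of a finite topological tree $X$ under a continuous map $\gamma$ whose restriction to every arc of $X$ has total curvature at most $\pi$. The map need not be injective.

**Theorem 3.2 (One-dimensional shapes).** *Every $\pi$-tree in $\mathbb R^d$ is attainable. A finite graph embedded in $\mathbb R^d$ is attainable if and only if it is a tree all of whose arcs have total curvature at most $\pi$.*

MK depth can thus reproduce a half circle, or an S made of two quarter circles, but no curve that turns more. In the plane, trees account for all shapes. This is our second main result.

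**Theorem 3.3 (Shapes in the plane).** *For a compact set $K\subset\mathbb R^2$, the following are equivalent:*

(a) *$K$ is attainable;*

(b) *$K$ is a limit of $\pi$-trees;*

(c) *every finite subset of $K$ lies on a $\pi$-tree contained in $K$.*

Convexity is tested on pairs of points. By Krasnosel'skii's theorem [16], star-convexity of a compact planar set is tested on triples. No fixed number of points suffices in (c).

**Proposition 3.1.** *For every $m$ there is a compact planar set that is not attainable, although any $m$ of its points lie on a $\pi$-tree contained in it.*

For $d\ge3$, condition (c) is sufficient and the two-point condition of Theorem 2.1 is necessary. We do not have an exact criterion in terms of curvature alone there. The exact criterion is Theorem 3.1.

### 3.3. Continuity of transport maps

**Corollary 3.1.** *Let $F$ be absolutely continuous with support $\mathbb S$. If the Brenier map from $F$ to a distribution with compact support $K$ has a version that is continuous on the open ball, then $K$ is attainable. Conversely, every attainable set is a limit of supports of distributions for which the Brenier map from $F$ is a smooth diffeomorphism.*

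In particular, suppose that two points of $K$ cannot be joined in $K$ with total curvature at most $\pi$. Then the map is discontinuous, and Condition (C) fails, for *every* distribution with support $K$. This test is available in all dimensions. It detects thin bands around long waves of arbitrarily small slope, to which the signed-curvature criterion of [6] does not apply.

## 4. Distributions concentrated near a curve

So far the distribution could be chosen to suit the shape. For a given distribution on a curve, the allowance $\pi$ must also be spent at a prescribed rate.

Let $\gamma:[0,\ell]\to\mathbb R^d$ be an injective $C^2$ curve of unit speed. Let $P$ be the law of $\gamma(S)$, where $S$ has a positive density on $[0,\ell]$ and distribution function $H$. Let $G$ be the distribution function of one coordinate under $U_d$, and put $k=G^{-1}\circ H$, which increases from $-1$ to $1$.

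**Theorem 4.1 (Filaments).** *The following are equivalent:*

(i) *every region of $P$ is contained in the curve;*

(ii) *$\int_s^t|\gamma''|\le\arcsin k(t)-\arcsin k(s)$ whenever $s<t$.*

*If $d=2$, they are also equivalent to:*

(iii) *every region of $P$ has area zero.*

Condition (ii) is the form taken here by the nestedness condition of Chiappori, McCann and Pass [5], and the proof of its sufficiency uses their construction. Its necessity has the following consequence.

**Example 4.1 (The banana).** Let $P_\varepsilon$ be the law of $(X,X^2)+\varepsilon Z$, with $X$ uniform on $[-1,1]$ and $Z$ bounded. The example of [4] is $P_1$ for a particular $Z$.

The parabola has curvature $2$ at its vertex, where $H=1/2$. The density $G'(x)=\pi^{-1}\operatorname{arccosh}(1/|x|)$ is infinite at $0$, so $k'=0$ at the vertex. Hence (ii) fails for $P_0$, and some region $\mathbb K_{P_0}(\tau_0)$ has area $c>0$.

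The normalized potentials of $P_\varepsilon$, $\varepsilon\le1$, are uniformly Lipschitz. By uniqueness, they converge to that of $P_0$ as $\varepsilon\to0$. The Monge-Ampère measure $E\mapsto\operatorname{area}\partial\psi(E)$ is weakly continuous under locally uniform convergence [13, Section 1.2]. Therefore
$$\liminf_{\varepsilon\to0}\ \operatorname{area}\mathbb K_{P_\varepsilon}(\tau)\ge c\qquad(\tau_0<\tau<1).$$
The whole support of $P_\varepsilon$ has area $O(\varepsilon)$. For a thin banana, all but a vanishing fraction of these regions thus lies outside the support, and Condition (C) fails. We make no claim about $\varepsilon=1$. ∎

## Appendix A: Images of balls under monotone maps

A correspondence $Q$ is *monotone* if $(u-u')\cdot(y-y')\ge0$ whenever $y\in Q(u)$ and $y'\in Q(u')$.

**Theorem A.1 (Bending of monotone images).** *Let $Q$ be a monotone correspondence from $\mathbb S$ to $\mathbb R^d$ with compact graph and nonempty convex values. Let $y\in Q(u)$ and $y'\in Q(u')$, with $|u|,|u'|<1$. Then $y$ and $y'$ are joined in $Q(\mathbb S)$ by a curve of total curvature at most $\arcsin|u|+\arcsin|u'|$.*

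The converse statements rest on one construction. Identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subset\mathbb R^{d+1}$.

**Lemma A.1 (Realization).** *Let $X$ be a compact metric space, let $\gamma:X\to\mathbb R^d$ and $a:X\to\mathbb R$ be continuous, and put $K=\gamma(X)$. For $z\in\mathbb R^{d+1}\setminus K$, let $M(z)$ be the image under $\gamma$ of the set of minimizers of*
$$f_z(x)=|z-\gamma(x)|+a(x).$$
*Suppose that*

(i) *every $M(z)$ is convex;*

(ii) *for a dense set of $y\in K$ there is a unit vector $\nu\in\mathbb R^{d+1}$ such that $y\in M(y+s\nu)$ whenever $s>0$ and $y+s\nu\notin K$.*

*Then $K$ is attainable.*

## Appendix B: Proofs

### B.1. Proof of Theorem A.1

Assume $y\ne y'$ and fix $N\ge2$. Put $(u_0,y_0)=(u,y)$ and $(u_N,y_N)=(u',y')$.

*Step 1: a polygon with vertices in $Q(\mathbb S)$.* We use the projection device familiar from variational inequalities [15]. Let $\Pi$ be the projection onto $\mathbb S$. On the compact convex set $(\mathbb S\times\operatorname{conv}Q(\mathbb S))^{N-1}$, consider the correspondence
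$$(u_i,y_i)_{0<i<N}\ \longmapsto\ \prod_{0<i<N}\Big(\{\Pi(u_i+y_{i+1}-2y_i+y_{i-1})\}\times Q(u_i)\Big).$$
It has closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point. Write $e_i=y_i-y_{i-1}$. At the fixed point, $y_i\in Q(u_i)$ and
$$e_{i+1}=e_i+\lambda_iu_i,\qquad\lambda_i\ge0,\qquad\lambda_i=0\ \text{ unless }|u_i|=1.\tag{B.1}$$
Monotonicity gives
$$u_{i-1}\cdot e_i\le u_i\cdot e_i.\tag{B.2}$$

*Step 2: no edge vanishes.* Suppose $e_i=0\ne e_{i+1}$. By (B.1), $u_i$ is the unit vector along $e_{i+1}$. Then (B.2) and $|u_{i+1}|\le1$ force $u_{i+1}=u_i$. If $i+1<N$, then $e_{i+2}$ is again a positive multiple of this vector. By induction $|u_N|=1$, a contradiction.

The case $e_i\ne0=e_{i+1}$ leads in the same way to $|u_0|=1$. Since $y\ne y'$, all edges are nonzero.

*Step 3: the turning angles telescope.* Put
$$T_i=e_i/|e_i|,\qquad\alpha_i=\arcsin(u_{i-1}\cdot T_i),\qquad\beta_i=\arcsin(u_i\cdot T_i).$$
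By (B.2), $\alpha_i\le\beta_i$. We claim that, for $0<i<N$,
$$\angle(T_i,T_{i+1})=\alpha_{i+1}-\beta_i,\qquad|e_{i+1}|\cos\alpha_{i+1}=|e_i|\cos\beta_i.\tag{B.3}$$
This is clear if $\lambda_i=0$. Otherwise $|u_i|=1$, and $e_i,e_{i+1}$ have the same component orthogonal to $u_i$. This gives the second identity. It also gives a unit vector $p\perp u_i$ with
$$T_i=\sin\beta_i\,u_i+\cos\beta_i\,p,\qquad T_{i+1}=\sin\alpha_{i+1}\,u_i+\cos\alpha_{i+1}\,p.$$
The component of the edge along $u_i$ has increased, so $\alpha_{i+1}\ge\beta_i$, and the first identity follows. Thus
$$-\arcsin|u|\le\alpha_1\le\beta_1\le\alpha_2\le\dots\le\beta_N\le\arcsin|u'|.\tag{B.4}$$
By (B.3) and (B.4), the polygon has total curvature at most $\arcsin|u|+\arcsin|u'|$.

*Step 4: passage to the limit.* By (B.3) and (B.4), $|\log|e_i|-\log|e_j||$ is at most the total variation of $\log\cos$ on $[-\arcsin|u|,\arcsin|u'|]$. Hence
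$$|e_i|/|e_j|\le\big[(1-|u|^2)(1-|u'|^2)\big]^{-1/2}\quad\text{for all }i,j.$$
The polygon lies in a fixed ball and has total curvature at most $\pi$, so its length is bounded independently of $N$. Therefore $\max_i|e_i|=O(1/N)$. As $N\to\infty$, (T) gives a limit curve with the required total curvature, and it lies in the closed set $Q(\mathbb S)$. ∎

### B.2. Proofs of Theorem 2.1 and Corollary 2.1

For $\tau<\tau'<1$, apply Theorem A.1 to $Q(u)=\partial\psi(\tau'u)$, using vector ranks of $y,y'$ of minimal norm. This gives curves in $\mathbb K_P(\tau')$ that satisfy (2.1). These compact sets decrease to $\mathbb K_P(\tau)$ as $\tau'\downarrow\tau$, so (T) proves the first claim. A second use of (T) gives the claim for attainable sets.

If $\kappa(\gamma)\le c<\pi$, the edge directions of any inscribed polygon lie on a spherical path of length at most $c$. They are within angle $c/2$ of the midpoint of that path. Projecting on this direction shows that the length of $\gamma$ is at most $|y-y'|/\cos(c/2)$. Take $c=\pi/2$ and $c=2\arcsin(\sigma/\tau)$. ∎

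### B.3. Proof of Lemma 2.1

Given $\varphi$, put $\psi(u)=\tau\varphi(u/\tau)$ and $P=\nabla\psi\#U_d$. Then $\mathbb K_P(\tau)=\partial\varphi(\mathbb S)$. Conversely, let $\tau<\tau'<1$. A potential $\psi$ agrees on $\mathbb S(\tau')$ with the supremum of its supporting affine functions at points of $\mathbb S(\tau')$. This supremum is finite on $\mathbb R^d$, and rescaling it gives $\varphi$.

Next, choose a sequence $(u_j,y_j)$ dense in the graph of $\partial\varphi$, with a subsequence dense in the part of the graph over $\mathbb S$. The polyhedral functions
$$\varphi_n(u)=\max_{j\le n}\,[\varphi(u_j)+y_j\cdot(u-u_j)]$$
converge to $\varphi$, and $y_j\in\partial\varphi_n(u_j)$ for $j\le n$. With (G), this gives $\partial\varphi_n(\mathbb S)\to\partial\varphi(\mathbb S)$.

Finally, let $\varphi_n$ be a mollification of $\varphi$ at scale $1/n$, plus $|u|^2/n$. For $s>1$, (G) shows that every limit of the sets $\nabla\varphi_n(\mathbb S(s))$ lies between $\partial\varphi(\mathbb S)$ and $\partial\varphi(\mathbb S(s))$. Let $s\downarrow1$ and rescale. ∎

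### B.4. Proof of Lemma A.1

Let $R$ be large. For $|u|\le2$ and $y\in K$, put
$$g(u,y)=\sqrt{R^2+|y|^2-2R\,u\cdot y}.$$
This function is smooth and concave in $u$, and $-\nabla_ug=Ry/g=y+O(1/R)$ uniformly. Hence
$$\varphi(u)=\max_{x\in X}\,[-g(u,\gamma(x))-a(x)]$$
is convex on $\mathbb S(2)$. As in B.3, it agrees near $\mathbb S$ with a finite convex function on $\mathbb R^d$, so $\partial\varphi(\mathbb S)$ is a region.

For $u\in\mathbb S$ we have $g(u,y)=|z_u-y|$, where $z_u=R\,(u,\sqrt{1-|u|^2})$. The formula for the subdifferential of a maximum gives
$$\partial\varphi(u)=\operatorname{conv}\{Ry/g(u,y):y\in M(z_u)\}.$$
By (i), this set is within Hausdorff distance $O(1/R)$ of $M(z_u)\subseteq K$.

The half-line in (ii) meets the sphere of radius $R$, and $M(z)$ does not depend on the sign of the last coordinate of $z$. So $\bigcup_{u\in\mathbb S}M(z_u)$ is dense in $K$. Hence $\partial\varphi(\mathbb S)$ is within $O(1/R)$ of $K$. ∎

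### B.5. Proof of Theorem 3.1

*Step 1: escape fields and adapted functions.* A convex subset of the unit sphere is a point. So (W1) says that $w$ is $C^1$ outside $K$, with $|\nabla w|=1$. Also, $J_tz=y$ if and only if $z\in y+t\,\partial w(y)$. Given (W1), condition (W2) is therefore exactly (E1) for $\theta=\nabla w$. Gradients of convex functions satisfy (E2), so an adapted function yields an escape field.

Conversely, let $\theta$ be an escape field. By Rockafellar's theorem on cyclically monotone sets [22, Theorem 12.25], there is a proper convex $w$ with $\theta(y)\in\partial w(y)$ for $y\notin K$. It is constructed as a supremum of affine functions with slopes $\theta(y)$, so it is finite and 1-Lipschitz. A continuous selection of $\partial w$ on an open set is the gradient. Hence $w$ is adapted.

*Step 2: regions have adapted functions.* Let $K=\partial\varphi(\mathbb S)$ and
$$w(y)=\max_{u\in\mathbb S}\,[u\cdot y-\varphi(u)].\tag{B.5}$$
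If $|u|<1$, then $u\in\partial w(y)$ exactly when $y\in\partial\varphi(u)$. This gives (W1). If $|\theta|=1$, then $\theta\in\partial w(y)$ exactly when $y\in\partial\varphi(\theta)+\mathbb R_+\theta$.

Let $x\in\partial\varphi(\theta)$ and $s>0$, and suppose that $x+s\theta\in\partial\varphi(u)$ for some $u\in\mathbb S$. Monotonicity gives $s(u\cdot\theta-1)\ge0$, so $u=\theta$. Hence
$$\{y\in K:\theta\in\partial w(y)\}=\partial\varphi(\theta).$$
This set is convex, so the half-line $x+\mathbb R_+\theta$ cannot leave $K$ and return to it. This proves (W2), and also the necessity in part 2.

*Step 3: limits.* Let $K_n\to K$, with $w_n$ adapted to $K_n$ and $w_n(0)=0$. Along a subsequence, $w_n\to w$. Convergence of the resolvents gives (W2). If $p\in\partial w(y)$ and $|p|<1$, then (G) provides $(y_n,p_n)\to(y,p)$ with $p_n\in\partial w_n(y_n)$. Eventually $y_n\in K_n$, so $y\in K$. Thus $w$ is adapted to $K$.

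*Step 4: sufficiency.* Let $w$ be adapted to $K$. For $y\in K$, the subgradient $(y-J_ty)/t$ at $J_ty\in K$ tends to zero as $t\to\infty$. So $w$ attains its minimum.

We apply Lemma A.1 with $X=K$, $\gamma$ the inclusion and $a=w$. On all of $\mathbb R^d$, the function $f_z(y)=|z-y|+w(y)$ is convex and coercive.

If $z\notin\mathbb R^d$, it is strictly convex. At its minimizer, $w$ has a subgradient of norm less than one. The minimizer thus lies in $K$, and $M(z)$ is a single point.

If $z\in\mathbb R^d\setminus K$, the minimum of $f_z$ over $\mathbb R^d$ is $w(z)$. At a minimizer $y\ne z$, the function $w$ grows at unit rate from $y$ to $z$. Hence $z-y$ is a positive multiple of $\theta=\nabla w(z)$, and $\theta\in\partial w(y)$. The minimizers therefore form a segment parallel to $\theta$. This segment meets $K$, as one sees by approaching $z$ from outside $\mathbb R^d$. By (E1), its intersection with $K$ is again a segment, and this is $M(z)$. So (i) holds. We have also shown that
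$$w(z)\ge\min_Kw+\operatorname{dist}(z,K)\qquad(z\in\mathbb R^d).\tag{B.6}$$

For (ii), take $y\in K$, $p\in\partial w(y)$ and $\nu=(p,\sqrt{1-|p|^2})$. Then $0\in\partial f_{y+s\nu}(y)$ for all $s>0$. This completes part 1.

*Step 5: exact realization.* Let $w$ be adapted, and put
$$\varphi(u)=\max_{y\in K}\,[u\cdot y-w(y)],\qquad F_u=\{y:u\in\partial w(y)\}.$$
For $|u|<1$, the convex set $F_u$ is nonempty by (B.6) and contained in $K$ by (W1). By closedness of the graph of $\partial w$, $F_u$ also meets $K$ when $|u|=1$. Since $F_u$ is the set of global maximizers of $u\cdot y-w(y)$,
$$\partial\varphi(u)=\operatorname{conv}(F_u\cap K)\qquad(u\in\mathbb S).$$
The sets $F_u\cap K$ cover $K$. If they are convex, then $\partial\varphi(\mathbb S)=K$.

For $|\theta|=1$ and $t>0$ we have $F_\theta+t\theta\subseteq F_\theta$, because $w$ is 1-Lipschitz. If rays with the same direction are collinear, $F_\theta$ therefore lies on a line, and $F_\theta\cap K$ is convex by (E1). This proves part 2.

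*Step 6: contractibility.* As $t\to\infty$, $J_t$ converges uniformly on $K$ to the projection onto $\arg\min w$, a convex subset of $K$. The maps $J_t$, $0\le t\le\infty$, deform $K$ within itself onto that set. ∎

### B.6. Proof of Theorem 3.2

*Step 1: polygonal trees.* Consider a $\pi$-tree. Subdivide $X$ finely, replace $\gamma$ by its linear interpolant, and contract the edges on which the interpolant is constant. Paths between vertices of the new tree are polygons inscribed in arcs of the old one, so the result is a $\pi$-tree. Attainable sets form a closed class that contains the singletons. We may thus assume that $\gamma$ maps each edge isometrically onto a segment.

For an oriented edge $e$, let $\bar e$ be its reverse, $T_e$ its direction, and $m_e\in[0,\pi]$ the largest total curvature of a path that begins with $e$. Put
$$\alpha_e=\tfrac12(m_{\bar e}-m_e)\in[-\pi/2,\pi/2],$$
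so that $\alpha_{\bar e}=-\alpha_e$. If $e'$ follows $e$ on a path, with turning angle $\omega$, then $m_e\ge m_{e'}+\omega$ and $m_{\bar e'}\ge m_{\bar e}+\omega$. Hence
$$\alpha_{e'}-\alpha_e\ge\angle(T_e,T_{e'}).\tag{B.7}$$
Since $X$ has no cycle, there is a continuous function $a$ on $X$ with slope $\sin\alpha_e$ along each oriented edge $e$.

*Step 2: the hypotheses of Lemma A.1.* Fix $z\in\mathbb R^{d+1}\setminus\gamma(X)$ and follow a path in $X$ at unit speed. Then
$$f_z'=\sin\alpha-\sin\beta,\qquad\beta=\frac\pi2-\angle(T,z-\gamma).$$
Along an edge, $\beta$ is nonincreasing, and it is strictly decreasing unless $z$ lies on the line through that edge. At a vertex, $\beta$ changes by at most the turning angle. By (B.7), $\alpha-\beta$ is nondecreasing along every path. It has the sign of $f_z'$.

It follows that $f_z$ is constant on the arc between any two minimizers, so the minimizers form a connected set. Any piece of an edge in this set lies on a line through $z$. The direction of $z-\gamma$ is therefore constant on the set, and $M(z)$ is a point or a segment. This is (i).

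Let $x$ be interior to an edge $e$, and take $\nu=(\sin\alpha_e\,T_e,\cos\alpha_e)$ and $z=\gamma(x)+s\nu$. Then $\alpha-\beta=0$ at $x$, for both orientations of the edge. So $f_z$ is nondecreasing along every path that leaves $x$. This is (ii).

*Step 3: embedded graphs.* An attainable graph is contractible by Theorem 3.1, so it is a tree. A curve in an embedded tree from $y$ to $y'$ visits the points of the arc between them, with first visits in the order of the arc. Its total curvature is thus at least that of the arc, and Theorem 2.1 applies. The converse is the first claim. ∎

### B.7. Proof of Theorem 3.3

Applying (c) to finer and finer finite nets gives (b). Theorem 3.2 shows that (b) implies (a). It remains to prove that (a) implies (c). Fix $y_1,\dots,y_m\in K$.

*Step 1: $K=\partial\varphi(\mathbb S)$ with $\varphi$ polyhedral.* Put
$$v(y)=\max_{|\theta|=1}\,[\theta\cdot y-\varphi(\theta)].$$
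Outside $K$, the maximum in (B.5) is attained on the circle, so $v=w$ there. By Step 1 of B.5, $v$ is adapted to $K$. From now on, $J_t$ is the resolvent of $v$.

Let $C\subseteq K$ be the set of points where $v$ has a subgradient of norm less than one. Since $v$ has a unit subgradient everywhere, $C$ is the set where $v$ is not differentiable. It is semialgebraic and has area zero. Its closure $\overline C$ is therefore semialgebraic of dimension at most one [2].

We claim that $J_t(\overline C)\subseteq\overline C$. Let $p\in\partial v(z)$ with $|p|<1$, and let $q=(z-J_tz)/t\in\partial v(J_tz)$. Monotonicity gives $(p-q)\cdot q\ge0$, so $|q|\le|p|<1$. The claim follows by continuity.

For each $y_j\notin C$, put $\theta_j=\nabla v(y_j)$ and
$$L_j=\{y_j-t\theta_j:\ t\ge0,\ \theta_j\in\partial v(y_j-t\theta_j)\}.$$
This set is closed and convex, and its points are of the form $J_ty_j$. So it is a segment in $K$ containing $y_j$. Let
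$$K'=\overline C\cup\bigcup_jL_j\subseteq K.$$

The function $v$ is adapted to $K'$. Condition (W1) is clear. For (W2), let $y\notin K'$, $\theta=\nabla v(y)$ and $z=y+t\theta$ with $t>0$. Then $J_tz=y$ and $\theta\in\partial v(z)$. The claim excludes $z\in\overline C$, so $v$ is differentiable at $z$. If $z\in L_j$, then $\theta=\theta_j$ and hence $y\in L_j$, which is excluded too. So the ray from $y$ misses $K'$.

By Theorem 3.1, $K'$ is attainable. As a compact semialgebraic set of dimension at most one, it is a finite graph [2]. By Theorem 3.2, it is an embedded $\pi$-tree. It contains every $y_j$.

*Step 2: general $K$.* By Lemma 2.1, $K$ is a limit of sets $K_n$ of the kind treated in Step 1. Choose $y_j^n\in K_n$ with $y_j^n\to y_j$. In the tree given by Step 1, keep the subtree spanned by these $m$ marked points, and suppress its unmarked vertices of degree two.

Only finitely many marked combinatorial types can occur. Pass to a subsequence of one type $X$, and apply (T) to each edge. The limit is a continuous map $X\to K$ whose image contains the $y_j$. By lower semicontinuity, its total curvature along every arc is at most $\pi$. ∎

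### B.8. Proof of Proposition 3.1

Identify $\mathbb R^2$ with $\mathbb C$. Let $\omega_j=2\pi j/N$, $\theta_j=e^{i\omega_j}$ and $0<b<1/2$. Let $K$ be the union of the unit disc and the $N$ slanted spikes $\{(t+ib)\theta_j:0\le t\le2\}$. We first choose $b$ in terms of $m$, and then $N$.

*Any $m$ points lie on a $\pi$-tree.* Any $m$ of the angles $\omega_j$ leave a gap of length at least $2\pi/m$. So there is a smooth $2\pi$-periodic function $h$ with $h'=b$ at these angles and $\|h\|_{C^2}\le C_mb$. Let $\eta$ be a fixed smooth cutoff, equal to $0$ near $0$ and to $1$ on $[1/2,\infty)$. For $b$ small in terms of $m$ alone, the function
$$\varphi(se^{i\omega})=s^2/4+\eta(s)h(\omega)$$
is convex, and $\nabla\varphi(\mathbb S)$ lies in the unit disc.

By Step 2 of B.5, the escape rays of this region are $\{(t+ih'(\omega))e^{i\omega}:t>1/2\}$. They are pairwise disjoint, the modulus increases along them, and the chosen spikes follow $m$ of them. The field thus restricts to an escape field for the union of the disc and these $m$ spikes. Theorems 3.1 and 3.3 give the required tree.

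*$K$ is not attainable for large $N$.* Suppose that $w$ is adapted to $K$, and let $y_j=(2+ib)\theta_j$ be a tip. For small $\varepsilon$ and $|\omega|<\pi$, the point $y_j+\varepsilon e^{i\omega}\theta_j$ is outside $K$, and the gradient of $w$ there does not point at $y_j$. It can therefore be written $e^{i\chi(\omega)}\theta_j$, with $\chi$ continuous and $|\chi(\omega)-\omega|<\pi$.

Then $\liminf_{\omega\to\pi}\chi\ge0\ge\limsup_{\omega\to-\pi}\chi$, so $\inf|\chi|=0$. Letting $\varepsilon\to0$ gives $\theta_j\in\partial w(y_j)$. But with $\delta=2\pi/N$,
$$\theta_j\cdot(y_{j-1}-y_j)=b\sin\delta-2(1-\cos\delta)>0$$
as soon as $2\tan(\pi/N)<b$. Summing over $j$ contradicts the cyclic monotonicity of $\partial w$. ∎

### B.9. Proof of Corollary 3.1

A continuous version of the map agrees with the gradient of the convex potential $\psi$ on a dense set. It is thus a continuous selection of $\partial\psi$, and $\psi$ is $C^1$ on the open ball. The image of the open ball is a dense subset of $K$. Hence the regions $\nabla\psi(\mathbb S(\tau))$ converge to $K$ as $\tau\uparrow1$.

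For the converse, take smooth, strongly convex functions $\varphi$ from Lemma 2.1 and the distributions $\nabla\varphi\#F$. ∎

### B.10. Proof of Theorem 4.1

Write $T=\gamma'$.

*Step 1: a single crossing property.* Let $a$ be Lipschitz on $[0,\ell]$. Suppose that on a set of full measure $a'=\sin\alpha$, with $|\alpha|\le\pi/2$ and
$$\alpha(t)-\alpha(s)\ge\int_s^t|T'|\qquad(s<t).\tag{B.8}$$
For $|u|<1$, put $\beta=\arcsin(u\cdot T)$. Since $T'\perp T$,
$$|\beta'|\le|T'|\sqrt{\frac{|u|^2-(u\cdot T)^2}{1-(u\cdot T)^2}}\le|u|\,|T'|.$$
So $\alpha-\beta$ is nondecreasing, and strictly increasing if $\alpha$ is. The function $u\cdot\gamma-a$ has derivative $\sin\beta-\sin\alpha$. Its maximizers therefore lie in $[0,s]$ if $u\cdot T(s)<a'(s)$, and in $[s,\ell]$ if $u\cdot T(s)>a'(s)$.

*Step 2: (ii) implies (i).* Take $a'=k$. By Step 1, $u\cdot\gamma-a$ has a unique maximizer $s(u)$ for each $|u|<1$, and
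$$\{u:s(u)\le s\}=\{u:u\cdot T(s)\le k(s)\}.$$
This set has $U_d$-probability $H(s)$. The convex function $\max_s[u\cdot\gamma(s)-a(s)]$ is differentiable on the open ball, with gradient $\gamma(s(u))$. It is thus the potential of $P$, and (i) follows. When $d=2$, (i) clearly implies (iii).

*Step 3: under (i) or (iii), vector ranks are whole slices.* Now let $a=\psi^*\circ\gamma$. Call $s\in(0,\ell)$ *good* if $a'(s)$ exists and $r_P(\gamma(s))<1$. Almost every $s$ is good. If $u\in\mathrm R_P(\gamma(s))$, then $s$ maximizes $u\cdot\gamma-a$. At a good point, therefore, $|a'(s)|<1$ and
$$\mathrm R_P(\gamma(s))\subseteq\Sigma_s:=\{u\in\mathbb S:u\cdot T(s)=a'(s)\}.$$
We claim that equality holds.

Assume (i). If $|u|<1$ and $u\notin\mathrm R_P(\gamma(s))$, the convex set $\mathrm Q_P(u)$ lies on the curve, either before or after $\gamma(s)$. By upper semicontinuity, the two cases define disjoint open sets. Their probabilities are $H(s)$ and $1-H(s)$. So the closed set $\mathrm R_P(\gamma(s))$ disconnects the open ball, and must be all of $\Sigma_s$.

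Assume instead (iii), with $d=2$. Then $|\nabla\psi^*|=1$ almost everywhere. A subdifferential is the convex hull of the limits of gradients taken outside any given null set [7, Theorem 2.5.1]. So $\mathrm R_P(\gamma(s))$ is a convex hull of unit vectors. It meets the open disc, so it contains both endpoints of the chord $\Sigma_s$. This proves the claim.

*Step 4: derivation of (ii).* Let $s<t$ be good. Apply monotonicity to the vector ranks $a'(s)T(s)$ and $a'(t)T(t)$. The inner products of $T(s)$ and $T(t)$ with $\gamma(t)-\gamma(s)$ both equal $t-s+O((t-s)^3)$. Hence $a'(t)-a'(s)\ge-C(t-s)^2$. Summing over fine partitions shows that $\alpha=\arcsin a'$ is nondecreasing on the good points. Between any two good points it is thus bounded away from $\pm\pi/2$.

Let $e$ be the unit vector along $\gamma(t)-\gamma(s)$, and let $\delta_s,\delta_t$ be its angles with $T(s),T(t)$. Monotonicity gives
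$$\sin(\alpha(s)+\delta_s)=\max_{u\in\Sigma_s}e\cdot u\ \le\ \min_{u\in\Sigma_t}e\cdot u=\sin(\alpha(t)-\delta_t).$$
When $t-s$ is small, both arguments lie in $(-\pi/2,\pi/2)$. Then
$$\alpha(t)-\alpha(s)\ge\delta_s+\delta_t\ge\angle(T(s),T(t)).$$
Summing over fine partitions gives (B.8).

For almost every $u$, $\nabla\psi(u)=\gamma(s(u))$, where $s(u)$ maximizes $u\cdot\gamma-a$ and has distribution function $H$ under $U_d$. At a good point $s$, Step 1 gives $G(a'(s))\le H(s)$ and $1-G(a'(s))\le1-H(s)$. So $a'(s)=k(s)$, and (ii) follows from (B.8) by continuity. ∎
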